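\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\Hyp}{\mathrm{Hyp}}
\newcommand{\Hilb}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\hn}[1]{\lVert #1\rVert_{\Hyp}}
\DeclareMathOperator{\tr}{tr}

\title{Asymptotic Commutativity and a Fundamental Theorem\\ for Learning POVM Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We identify the quantum condition that must be added to finite fat-shattering dimension to characterize PAC learnability for a broad family of measurement classes. Call a class \emph{asymptotically commutative} if the $n$-sample averages of its measurement operators approach a commuting family, uniformly in operator norm, after adjoining an auxiliary system. We prove that an essentially low-rank class is PAC learnable if and only if it is asymptotically commutative and has finite fat-shattering dimension at every scale. This covers classical classes on countable domains, finite-dimensional systems with classical features, and infinite-dimensional classes of bounded Schatten norm. A single rule, macroscopic empirical risk minimization, learns all the learnable ones. For arbitrary classes, the same two conditions imply learnability and exactly characterize uniform convergence for samples that may be entangled with one another.

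We also show that joint measurability cannot serve as the quantum condition. For every nonincreasing sequence $(e_k)$ in $[0,1/3]$, there is a jointly measurable class of finite fat-shattering dimension whose optimal excess risk, for learners that entangle at most $k$ samples, is exactly $e_k$. This disproves the published characterization by fat-shattering dimension alone and shows that block measurements can be necessary for learning.
\end{abstract}

\section{Introduction}

This paper asks which classes of quantum measurements can be learned from examples. In the model of \cite{HPS}, a learner receives quantum registers together with binary labels, drawn independently from an unknown distribution. It can measure the registers but is not told their states. From a known class of two-outcome measurements (POVMs), it must select one that predicts the label of a fresh register almost as well as the best member of the class.

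Classically, the fundamental theorem of statistical learning equates four properties: learnability, finiteness of a shattering dimension, uniform convergence, and success of empirical risk minimization (ERM) \cite{ABCH,SSBD}. Its proof takes for granted that all empirical risks can be read from one dataset. For quantum data, empirical risks are noncommuting operators, and a quantum version of the theorem must say when they can be read together.

Magner and Padakandla \cite{MP} proposed approximate joint measurability of the hypotheses as the relevant condition. They argued that it follows from finite fat-shattering dimension, and concluded that this dimension alone characterizes learnability. We show that even exact joint measurability and finite fat-shattering dimension together are insufficient. The condition that works concerns sample averages. For any two hypotheses, the $n$-sample averages have a commutator of norm at most $1/n$. What matters is whether this almost commuting family is close to a commuting one.

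\subsection{Prior work}

Sufficient conditions for learning POVM classes have been given in terms of jointly measurable partitions \cite{HPS,PM,MP}, covering numbers \cite{FQR}, and shadow norms \cite{HS}. The last of these papers describes a quantum fundamental theorem as open. Dimension-free shadow tomography \cite{JHL,GPSTW} learns a finite class with a number of samples polylogarithmic in its size, but does not decide the infinite case. In the different model of learning functions of quantum states, VC dimension is known not to determine sample complexity \cite{PG}.

The paper \cite{MP} closes by asking whether block measurements help. Das and Magner \cite{DM} give a polynomial advantage in finite dimension. Relying on \cite{MP}, they also state that the advantage is at most polynomial when the joint measurability covering number is small. Hierarchies in the number of jointly measured copies are known for state testing \cite{CCHL}, for nonlinear functionals \cite{YLD}, and for moduli of Weyl--Heisenberg expectations \cite{NTGK}. Those are exponential separations in system size. Ours separates learnable from unlearnable, for linear functionals that are exactly jointly measurable.

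Approximating averages by commuting operators is an idea of von Neumann \cite{vN}. Ogata \cite{Ogata} proved that it is possible for finite-dimensional registers, without an auxiliary system. We allow such a system and treat infinite families in infinite dimension, where the approximation can fail. Our definition of estimation from correlated samples follows \cite{FKMO}. Our proofs use Pe\l czy\'nski's decomposition method \cite{Pel} and the conditioning argument of \cite{RT,BH}. Our de Finetti lemma is related to the weak quantum de Finetti theorem \cite{LNR}; we need a version that is uniform over states and tests and allows classical features.

\subsection{Our contributions}

\begin{enumerate}
\item \textbf{Uniform convergence for arbitrary classes.} Uniform convergence for possibly entangled samples holds exactly when a class is asymptotically commutative and has finite fat-shattering dimension (Theorem~\ref{thm:uc}). These conditions yield a learning rule with an explicit risk bound.

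\item \textbf{A fundamental theorem.} For essentially low-rank classes, the same conditions are equivalent to ordinary PAC learnability (Theorem~\ref{thm:main}). This is our main result. Its proof turns an arbitrary learner into a basis that nearly diagonalizes every sample average.

\item \textbf{The power of block measurements.} Every nonincreasing tradeoff between entanglement depth and excess risk, with values in $[0,1/3]$, occurs for a jointly measurable class of finite fat-shattering dimension (Theorem~\ref{thm:depth}). Hence no learning rule of bounded depth is universal.
\end{enumerate}

Proofs follow the references, in Section~\ref{sec:proofs}.

\section{Main results: uniform convergence and asymptotic commutativity}

\subsection{Preliminaries}

Hilbert spaces are separable and measurements have countably many outcomes. The domain is the set of all states on $\Hilb$. We identify a hypothesis with the operator $0\le h\le\id$ for outcome $1$. If the label is $1$ with probability $p$, and $\rho_y$ is the mean state given label $y$, the risk is
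\[
R(h)=p-p\tr(h\rho_1)+(1-p)\tr(h\rho_0).
\]
A learning rule for a nonempty class $\Hyp$ assigns to each label string a POVM on the sample registers with outcomes in $\Hyp$. It is \emph{$(\epsilon,\delta)$-PAC} if, for every distribution, its output has risk at most $\inf_{h\in\Hyp}R(h)+\epsilon$ with probability at least $1-\delta$. The class is \emph{PAC learnable} if such a rule, with a finite sample size, exists for all $\epsilon,\delta>0$.

States $x_1,\dots,x_D$ are \emph{$\gamma$-shattered} if there are numbers $r_i$ such that, for every $s\in\{\pm1\}^D$, some $h\in\Hyp$ satisfies $s_i(\tr(hx_i)-r_i)\ge\gamma$ for all $i$. The supremum of such $D$ is $\fat_\gamma(\Hyp)$. \emph{Finite fat-shattering dimension} means finiteness for every $\gamma>0$. We write
\[
\hn{S}=\sup_{h\in\Hyp}|\tr(hS)|,\qquad
\Rad_m=\sup_{x_1,\dots,x_m}\E\Big\lVert\frac1m\sum_{j=1}^m s_jx_j\Big\rVert_{\Hyp},
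\]
where the $x_j$ are states and the $s_j$ are independent uniform signs. Finite fat-shattering dimension implies $\Rad_m\to0$. This standard fact follows from the covering bound of \cite{ABCH} and Massart's lemma \cite{SSBD}. An unmarked norm of an operator is the operator norm.

\subsection{Asymptotic commutativity}

Let $\bar h_n=\frac1n\sum_{j=1}^n h^{(j)}$, where $h^{(j)}$ acts on the $j$th factor of $\Hilb^{\otimes n}$.

\begin{definition}[Asymptotically commutative class]
Let
\[
\Delta_n(\Hyp)=\inf\ \sup_{h\in\Hyp}\lVert \bar h_n\otimes\id-D_h\rVert ,
\]
where the infimum is over families $(D_h)_{h\in\Hyp}$ of self-adjoint operators on $\Hilb^{\otimes n}\otimes\ell_2$ that are diagonal in a common orthonormal basis. The class is \emph{asymptotically commutative} if $\Delta_n(\Hyp)\to0$.
\end{definition}

Splitting $N$ registers into blocks of $n$ gives $\Delta_N\le\Delta_n+n/N$. It is therefore enough that $\inf_n\Delta_n=0$.

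For correlated samples, the quantity to estimate is the state of an unseen register, conditioned on what has been observed.

\begin{definition}[Robust uniform convergence]
$\Hyp$ has \emph{robust uniform convergence} if for every $\epsilon>0$ there are an $n$ and a measurement on $n-1$ registers, each outcome of which specifies a state $\hat x$, with the following property. For every permutation-invariant state on $n$ registers,
\[
\E\hn{\hat x-\sigma}\le\epsilon,
\]
where $\sigma$ is the state of the last register conditioned on the outcome.
\end{definition}

On input $\rho^{\otimes n}$ we have $\sigma=\rho$, so this includes simultaneous estimation of all $\tr(h\rho)$ from independent copies.

\subsection{Macroscopic ERM}

Fix a known state $\nu$. Replacing a register by $\nu$ whenever its label differs from $y$, and then forgetting the label, produces the state $\tau_1=p\rho_1+(1-p)\nu$ or $\tau_0=(1-p)\rho_0+p\nu$. In these terms,
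\begin{equation}\label{eq:risk}
R(h)=p-\tr(h\tau_1)+\tr(h\tau_0)+(1-2p)\tr(h\nu).
\end{equation}

\begin{definition}[Macroscopic ERM]
The parameters are integers $n,m$ and an orthonormal basis $(v_z)$ of $\Hilb^{\otimes n}\otimes\ell_2$. Let $x_z$ be the average of the $n$ single-register marginals of $v_z$. Given $2mn$ samples:
\begin{enumerate}
\item For each $y\in\{0,1\}$, prepare $m$ blocks of $n$ copies of $\tau_y$.
\item Measure each block, with an auxiliary system in a fixed pure state, in the basis $(v_z)$. Let $\hat x_y$ be the mean of the $m$ resulting states $x_z$.
\item Substitute $\hat x_0,\hat x_1$ and the observed label frequency for $\tau_0,\tau_1,p$ in \eqref{eq:risk}. Return a hypothesis that minimizes the result to within $1/m$.
\end{enumerate}
\end{definition}

\begin{theorem}[Characterization of robust uniform convergence]\label{thm:uc}
A POVM class has robust uniform convergence if and only if it is asymptotically commutative and has finite fat-shattering dimension.

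Every such class is PAC learnable. More precisely, for any class and any $\eta>\Delta_n(\Hyp)$, there is a basis for which macroscopic ERM has excess risk at most
\begin{equation}\label{eq:bound}
8\eta+8\Rad_m+6\sqrt{\log(4/\delta)/m}
\end{equation}
with probability at least $1-\delta$.
\end{theorem}

\section{Main results: necessary and sufficient conditions for learnability}

Write $\Hilb=\ell_2(\U)\otimes\K$, where $\U$ is a countable set of classical features and $\K$ is the quantum part of the input. Either factor may be trivial. An operator is \emph{block diagonal} if it has the form $\sum_u|u\rangle\langle u|\otimes h_u$.

\begin{definition}[Essentially low-rank class]\label{def:lowrank}
A class of block-diagonal hypotheses is \emph{essentially low-rank} if for every $\beta>0$ there is an integer $r\ge1$ with the following property. For all $h\in\Hyp$ and $u\in\U$ there is $b\in[0,1]$ such that the spectral projection $P_{h,u}$ of $h_u$ for the complement of $[b-\beta,b+\beta]$ has rank at most $r$.
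\end{definition}

The ranges of these projections are unconstrained and may span an infinite-dimensional space.

\begin{theorem}[Fundamental theorem for essentially low-rank classes]\label{thm:main}
For an essentially low-rank POVM class, the following are equivalent.
\begin{enumerate}
\item The class is PAC learnable.
\item The class is asymptotically commutative and has finite fat-shattering dimension.
\item The class has robust uniform convergence.
\item For all $\epsilon,\delta>0$, macroscopic ERM with suitable parameters is $(\epsilon,\delta)$-PAC.
\end{enumerate}
\end{theorem}

Item 1 asks for one good hypothesis from independent samples. Item 2 is an operator-norm statement about all hypotheses, and so it controls every input state, however entangled. To pass from the first to the second we prove a one-sided de Finetti lemma with no dependence on dimension (Lemma~\ref{lem:definetti}).

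\section{Main results: joint measurability and entanglement depth}

A vector in $\Hilb^{\otimes n}$ is \emph{$k$-producible} if it is a tensor product over some partition of the registers into groups of size at most $k$. A POVM has \emph{depth} at most $k$ if its elements lie in the weak-operator-closed convex cone generated by projections onto such vectors. A learning rule has depth at most $k$ if its POVM does for every label string. This includes all adaptive protocols that measure $k$ fresh registers at a time. For $k=1$ it includes all separable measurements.

Let $\epsilon_k(\Hyp)$ be the infimum of the $\epsilon>0$ for which an $(\epsilon,\delta)$-PAC rule of depth at most $k$ exists for every $\delta>0$. The sample size may be arbitrarily large. Recall that a class is \emph{jointly measurable} if all its members are classical post-processings of one root POVM.

\begin{theorem}[Tradeoffs between depth and accuracy]\label{thm:depth}
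Let $1/3\ge e_1\ge e_2\ge\cdots\ge0$. There is a countable, jointly measurable, essentially low-rank class with $\fat_\gamma(\Hyp)\le\gamma^{-2}$ for all $\gamma>0$ and
\[
\epsilon_k(\Hyp)=e_k\qquad\text{for every }k\ge1.
\]
Moreover, if $\epsilon<e_k$, the probability that a given rule of depth at most $k$ attains excess risk $\epsilon$ has infimum zero over distributions.
\end{theorem}

\subsection{Examples and applications}

\begin{example}[Classes covered by Theorem~\ref{thm:main}]
If $\dim\K=1$, the class is a classical or probabilistically observed concept class on $\U$. Then $\Delta_n=0$, and only the classical condition remains. If $\dim\K<\infty$, every block-diagonal class is essentially low-rank; this includes variational circuits controlled by classical features. In infinite dimension, it suffices that every block be within a fixed Schatten $q$-distance $B$ of some $b\id$, with $q<\infty$, since one can take $r=\lceil(B/\beta)^q\rceil$. This includes fidelity tests, projections of bounded rank, and kernel models of bounded Hilbert--Schmidt norm.
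\end{example}

\begin{example}[A jointly measurable class that is not learnable]
Take $e_k=1/3$ for all $k$. A rule with $n$ samples has depth at most $n$, so the class is not learnable. This contradicts Corollary~1 of \cite{MP} (arXiv numbering). The step that fails for this class is the Rademacher bound. The denoised losses of \cite{MP} are functions of the root outcome, and their complexity is not controlled by that of the functions $x\mapsto\tr(hx)$.

By Theorem~\ref{thm:uc}, this class is not asymptotically commutative. A classical class of infinite VC dimension has $\Delta_n=0$, so neither of our two conditions implies the other.
\end{example}

\begin{example}[Classes that require block measurements]
Take $e_j=1/3$ for $j\le k$ and $e_j=0$ afterwards. The class is learnable at depth $k+1$ and not at depth $k$. For $k=1$, this contradicts Theorem~2 of \cite{DM} as stated, because the joint measurability covering number is $1$. Taking $e_k=1/(3k)$ gives a learnable class that is not learnable at any fixed depth.
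\end{example}

\section{Conclusion}

For essentially low-rank classes, learnability is the conjunction of a classical condition, finite fat-shattering dimension, and a quantum one, asymptotic commutativity. The quantum condition cannot be replaced by joint measurability, and a universal learner needs measurements of unbounded depth.

Our results have three limits. For classes that are not essentially low-rank, we have not shown that learnability from independent samples implies asymptotic commutativity. The block length that we extract from a learner is finite but very large, and we do not know whether it can be made polynomial in the sample complexity. Finally, the necessity proof uses the learner's guarantee on all block-diagonal states, so it does not cover arbitrary restricted domains.

\section{Supplementary material: proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:uc}}

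We first record two classical arguments. We then show that asymptotic commutativity is equivalent to the existence of measurements that we call resamplers, and deduce the theorem.

\paragraph{Step 1: Two classical arguments.}

\begin{lemma}\label{lem:fat}
A PAC learnable class has finite fat-shattering dimension.
\end{lemma}
\begin{proof}
Suppose that $x_1,\dots,x_D$ are $\gamma$-shattered. Give them independent uniform labels, and take the uniform distribution on the labelled points. Averaged over labels, the optimal risk is at most $1/2-\gamma$. The output of a rule with $m$ samples is independent of the labels of unsampled points, so its mean risk is at least $\frac12(1-m/D)$. A $(\gamma/4,\gamma/4)$-PAC rule has mean excess risk at most $\gamma/2$. Hence $D\le m/\gamma$.
\end{proof}

\begin{lemma}[Ghost sample]\label{lem:ghost}
Let $S_1,\dots,S_{2m}$ be exchangeable self-adjoint operators of trace norm at most $C$. Let $\hat S$ and $\hat S'$ be the means of the first and last $m$. If $\hat S$ is $\mathcal F$-measurable, then
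$\E\hn{\hat S-\E[\hat S'\mid\mathcal F]}\le2C\Rad_m$.
\end{lemma}
\begin{proof}
By Jensen's inequality, the left side is at most $\E\hn{\hat S-\hat S'}$. Swapping $S_j$ and $S_{m+j}$ at random bounds this by $2\E\hn{\frac1m\sum_{j\le m}s_jS_j}$. Each $S_j/C$ is a convex combination of states and negatives of states. Convexity and symmetry of the signs finish the proof.
\end{proof}

\paragraph{Step 2: Resamplers.}
An \emph{$(n,\eta)$-resampler} is a POVM $(M_z)$ on $n$ registers, together with states $(x_z)$, such that
\[
\Big\lVert\sum_z\tr(hx_z)M_z-\bar h_n\Big\rVert\le\eta\qquad\text{for all }h\in\Hyp.
\]
Equivalently, $|\E\tr(hx_z)-\tr(\bar h_n\omega)|\le\eta$ for every $h$ and every input state $\omega$.

\begin{lemma}\label{lem:resampler}
\emph{(a)} If $\eta>\Delta_n$, some basis makes the block measurement of macroscopic ERM an $(n,2\eta)$-resampler.

\emph{(b)} If an $(n,\eta)$-resampler exists, then $\Delta_{mn}\le4\eta+8/\sqrt m$ for all $m$.
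\end{lemma}
\begin{proof}
(a) Choose a basis $(v_z)$ and diagonal operators $D_h$ within $\eta$ of $\bar h_n\otimes\id$. The number $\tr(hx_z)=\langle v_z|\bar h_n\otimes\id|v_z\rangle$ is within $\eta$ of the corresponding eigenvalue of $D_h$. Thus $\sum_z\tr(hx_z)|v_z\rangle\langle v_z|$ is within $2\eta$ of $\bar h_n\otimes\id$. Compress to the fixed auxiliary vector.

(b) We show that the sample averages and a diagonal family each approximately contain the other, and then apply the decomposition method.

For families $A=(A_h)$ and $B=(B_h)$ of self-adjoint operators, write $A\approx_\alpha B$ if one unitary $U$ satisfies $\lVert UA_hU^*-B_h\rVert\le\alpha$ for all $h$. Write $A^\infty=A\otimes\id_{\ell_2}$. Suppose that an isometry $V$ satisfies $\lVert B_hV-VA_h\rVert\le\alpha$ for all $h$. Relative to the range of $V$ and its complement, the first diagonal block of $B_h$ is within $\alpha$ of $A_h$, and the off-diagonal part has norm at most $\alpha$. So $B\approx_{2\alpha}A\oplus C$ for some family $C$, and
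\begin{equation}\label{eq:absorb}
B^\infty\approx_{2\alpha}A^\infty\oplus C^\infty
\cong A^\infty\oplus A^\infty\oplus C^\infty
\approx_{2\alpha}A^\infty\oplus B^\infty .
\end{equation}

Put $N=mn$ and $A_h=\bar h_N$. Define
\[
V_1\xi=\sum_z|z\rangle\otimes M_z^{1/2}\xi,\qquad
g_h=\sum_z\tr(hx_z)|z\rangle\langle z|\otimes\id,\qquad
D_h=\frac1m\sum_{j=1}^m g_h^{(j)}.
\]
Then $V_1$ is an isometry and $G_h=V_1^*g_hV_1$ is within $\eta$ of $\bar h_n$. We have $g_hV_1=V_1G_h+Y_h$, where $Y_h=(\id-V_1V_1^*)g_hV_1$. For $V=V_1^{\otimes m}$,
\[
D_hV-V\,\frac1m\sum_jG_h^{(j)}
=\frac1m\sum_jV_1^{\otimes(j-1)}\otimes Y_h\otimes V_1^{\otimes(m-j)}.
\]
The terms in the last sum are contractions with orthogonal ranges, since $V_1^*Y_h=0$. Hence $\lVert D_hV-VA_h\rVert\le\eta+m^{-1/2}$. By \eqref{eq:absorb},
\[
D^\infty\approx_{4\eta+4/\sqrt m}A^\infty\oplus D^\infty.
\]

Conversely, $D$ has a common orthonormal eigenbasis $(w_a)$ with eigenvalues $\tr(h\tilde x_a)$, where each $\tilde x_a$ is a mean of $m$ of the states $x_z$. Let $\Psi_a\in\Hilb^{\otimes N}\otimes\ell_2$ purify $\tilde x_a^{\otimes N}$. The variance of a sample mean gives
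\[
\lVert(\bar h_N\otimes\id-\tr(h\tilde x_a))\Psi_a\rVert\le N^{-1/2}.
\]
Define an isometry by $V'w_a=\Psi_a\otimes|a\rangle$. The error vectors for different $a$ are orthogonal, so $\lVert A_h^\infty V'-V'D_h\rVert\le m^{-1/2}$. Applying \eqref{eq:absorb} again, and using $(A^\infty)^\infty\cong A^\infty$, gives $A^\infty\approx_{4/\sqrt m}D^\infty\oplus A^\infty$. Therefore $A^\infty\approx_{4\eta+8/\sqrt m}D^\infty$, and $D^\infty$ is diagonal.
\end{proof}

\paragraph{Step 3: Sufficiency.}
Let $\eta>\Delta_n$ and take the resampler of Lemma~\ref{lem:resampler}(a). Divide a permutation-invariant state on $2mn$ registers into $2m$ blocks. Measure the first $m$ and let $\hat x$ be the mean of the resulting states. If the other blocks were also measured, all $2m$ outcomes would be exchangeable. Given the first $m$ outcomes, every unmeasured register has the same state $\sigma$. The conditional mean of each further state $x_z$ is thus within $2\eta$ of $\sigma$ in $\hn{\cdot}$. Lemma~\ref{lem:ghost} gives
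\begin{equation}\label{eq:mean}
\E\hn{\hat x-\sigma}\le2\eta+2\Rad_m.
\end{equation}
Under the two conditions of the theorem, the right side can be made arbitrarily small.

For independent samples, \eqref{eq:mean} bounds $\E\hn{\hat x_y-\tau_y}$. Set $t=\sqrt{\log(4/\delta)/(2m)}$. By the inequalities of McDiarmid and Hoeffding, with probability at least $1-\delta$ both norms are at most $2\eta+2\Rad_m+t$ and the label frequency is within $t$ of $p$. By \eqref{eq:risk}, every risk is then estimated to within $4\eta+4\Rad_m+3t$. Doubling this and adding $1/m$ gives at most \eqref{eq:bound}.

\paragraph{Step 4: Necessity.}
Assume robust uniform convergence. Estimating $\tau_0$ and $\tau_1$, and using \eqref{eq:risk} and Markov's inequality, gives a PAC learner. So Lemma~\ref{lem:fat} applies. Next, permute the registers of an arbitrary input $\omega$ at random and apply the estimator of accuracy $\epsilon$. Since $\E\tr(h\sigma)=\tr(\bar h_n\omega)$, this is an $(n,\epsilon)$-resampler. As $\epsilon$ is arbitrary, Lemma~\ref{lem:resampler}(b) gives asymptotic commutativity. \qed

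\subsection{Proof of Theorem~\ref{thm:main}}

Theorem~\ref{thm:uc} gives $2\Leftrightarrow3$ and $2\Rightarrow4$, and $4\Rightarrow1$ is immediate. By Lemmas~\ref{lem:fat} and~\ref{lem:resampler}, it remains to construct arbitrarily accurate resamplers from a learner. We first prove the lemma that lets us run a learner on entangled inputs.

\subsubsection{A one-sided de Finetti lemma}

Write $\omega_{[k]}$ for the marginal of $\omega$ on $k$ registers. A state of several registers is block diagonal if it is classical on all of their features.

\begin{lemma}\label{lem:definetti}
For all integers $k,r\ge1$ and $\zeta\in(0,1)$ there is $n_0$, independent of $\U$ and $\K$, with the following property. For every block-diagonal, permutation-invariant state $\omega$ on $n\ge n_0$ registers, there is a random block-diagonal operator $\tau\ge0$ with $\tr\tau\le1$ such that:
\begin{enumerate}
\item[(i)] $\tr(W\omega_{[k]})\ge\E\tr(W\tau^{\otimes k})-\zeta$ whenever $0\le W\le\id$.
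\item[(ii)] $\E\tr(f\tau)\ge\tr(f\omega_{[1]})-\beta-\zeta$ whenever $f$ is a block-diagonal self-adjoint contraction, each block of which is within operator-norm distance $\beta$ of an operator of trace norm at most $r$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\alpha=\zeta/6$. Draw the features $u_1,\dots,u_n$ from $\omega$, and let $\varrho$ be the conditional state on $\K^{\otimes n}$. By permutation invariance, $\omega_{[k]}$ is the mean of $|u_I\rangle\langle u_I|\otimes\varrho_I$, where $I$ is a uniform $k$-tuple of distinct indices. Both claims are linear, so we fix the features and average over indices only. Put $W_I=\langle u_I|W|u_I\rangle$.

\emph{A gap in the spectra.} Let $L=\lceil k/\alpha^2\rceil$ and $\theta_0=\alpha/r$. Choose $0<\theta_{l+1}<\theta_l$ recursively so that
\begin{equation}\label{eq:theta}
\theta_l^{-k}\sqrt{6k}\;\theta_{l+1}^{1/4}\le\alpha.
\end{equation}
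For some $l<L$, the eigenvalues of $\varrho_i$ in $[\theta_{l+1},\theta_l)$ have sum at most $1/L$, on average over $i$. Set $\theta=\theta_l$ and $\lambda=\theta_{l+1}^{1/2}$. Let $E_i$ and $F_i$ be the spectral projections of $\varrho_i$ for $[\theta,1]$ and $[0,\lambda^2)$. Note that $E_i$ has rank at most $1/\theta$.

\emph{Small eigenvalues remain small in $k$ registers.} We claim that, for each position $j$ in $I=(i_1,\dots,i_k)$,
\begin{equation}\label{eq:monogamy}
\E_I\lVert F_{i_j}\varrho_IF_{i_j}\rVert\le6\lambda.
\end{equation}
This is clear for $k=1$. Otherwise, fix $i$ and tuples $I_1,\dots,I_q$ that contain $i$ and are otherwise disjoint, where $q=\lceil1/\lambda\rceil$. Let $\chi_a$ be a top unit eigenvector of $F_i\varrho_{I_a}F_i$, or zero if this operator vanishes. Take its Schmidt decomposition between $i$ and the other registers. Write $\chi_a=\chi_a'+\chi_a''$, where $\chi_a'$ collects the terms whose squared coefficient exceeds $\lambda$. There are at most $1/\lambda$ such terms, and their first factors lie in the range of $F_i$. Hence $\langle\chi_a'|\varrho_{I_a}|\chi_a'\rangle\le\lambda$.

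Let $J_a$ be the map $\xi\mapsto\chi_a''\otimes\xi$ from the registers outside $I_a$ to all registers. Then $\lVert J_a\rVert\le1$. For $a\ne a'$, the operator $J_a^*J_{a'}$ contracts the two vectors along register $i$. Up to an identity factor, it is a product of their coefficient matrices, suitably transposed or conjugated. Each of these has norm at most $\sqrt\lambda$, so $\lVert J_a^*J_{a'}\rVert\le\lambda$. Therefore
\[
\sum_a\langle\chi_a''|\varrho_{I_a}|\chi_a''\rangle
\le\Big\lVert\sum_aJ_aJ_a^*\Big\rVert
=\big\lVert(J_a^*J_{a'})_{a,a'}\big\rVert\le1+q\lambda .
\]
The average of $\lVert F_i\varrho_{I_a}F_i\rVert$ over $a$ is thus at most $2\lambda+2(1/q+\lambda)\le6\lambda$. When $n\ge qk$, we may choose $i$ and the tuples uniformly at random. Each tuple is then uniform, which proves \eqref{eq:monogamy}.

\emph{Removing the small eigenvalues.} On the registers in $I$, define the orthogonal projections
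\[
\Pi=\bigotimes_{i\in I}E_i,\qquad
\Gamma=\id-\bigotimes_{i\in I}(\id-F_i),\qquad
B=\id-\Pi-\Gamma.
\]
Since $B\le\sum_{i\in I}(\id-E_i-F_i)$, we have $\E\tr(B\varrho_I)\le k/L\le\alpha^2$. By Cauchy--Schwarz,
\[
\E\lVert\varrho_I-(\Pi+\Gamma)\varrho_I(\Pi+\Gamma)\rVert_1\le2\E\sqrt{\tr(B\varrho_I)}\le2\alpha.
\]
Since $\Gamma\le\sum_{i\in I}F_i$, we also have
\[
\lVert\varrho_I\Gamma\rVert^2\le\lVert\varrho_I^{1/2}\Gamma\varrho_I^{1/2}\rVert\le\sum_{i\in I}\lVert F_i\varrho_IF_i\rVert.
\]
The rank of $\Pi$ is at most $\theta^{-k}$, so \eqref{eq:theta} and \eqref{eq:monogamy} give $\E\lVert\Pi\varrho_I\Gamma\rVert_1\le\alpha$. Dropping the nonnegative term $\tr(W_I\Gamma\varrho_I\Gamma)$ yields
\begin{equation}\label{eq:corner}
\E\tr(W_I\varrho_I)\ge\E\tr(W_I\Pi\varrho_I\Pi)-4\alpha.
\end{equation}

\emph{Conditioning in finite dimension.} Apply to register $i$ the channel $x\mapsto E_ixE_i\oplus\tr((\id-E_i)x)$, and embed its output in $\C^s$, where $s=\lfloor1/\theta\rfloor+1$. Fix an informationally complete POVM on $\C^s$ with $s^2$ outcomes. Let $Y_i$ be the outcome it would give on register $i$. For a uniformly random ordering $i_1,i_2,\dots$, let $H_t$ be the mean over orderings of the conditional entropy $H(Y_{i_{t+1}}\mid Y_{i_1},\dots,Y_{i_t})$.

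The sequence $H_t$ is nonincreasing and lies in $[0,2\log s]$. So for any integer $L'$ with $kL'<n$, some $t<kL'$ satisfies $H_t-H_{t+k}\le(2\log s)/L'$. Condition on the first $t$ outcomes. The mean relative entropy between the joint law of the next $k$ outcomes and the product of their marginals is
\[
kH_t-\sum_{j=0}^{k-1}H_{t+j}\le(2k\log s)/L'.
\]
By informational completeness, the trace distance of two states on $(\C^s)^{\otimes k}$ is at most $C(s,k)$ times the distance between their outcome distributions. By Pinsker's inequality, we can therefore choose $L'=L'(s,k,\alpha)$ so that the conditional state of the next $k$ registers is within $\alpha$ of the product of its marginals, in mean trace norm.

Measure only the first $t$ registers. For an unmeasured register $i$, let $\tau_i$ be the compression of its conditional state to the range of $E_i$. For a measured register let $\tau_i=0$. Define
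\[
\tau=\frac1n\sum_i|u_i\rangle\langle u_i|\otimes\tau_i.
\]
Take $n\ge k(k+t)/\alpha$. Then $k$ independent uniform indices are distinct and unmeasured except with probability at most $\alpha$. Averaging over outcomes restores the state of the unmeasured registers. It follows that
\[
\E\tr(W_I\Pi\varrho_I\Pi)\ge\E\tr(W\tau^{\otimes k})-2\alpha.
\]
Together with \eqref{eq:corner}, this proves (i).

For (ii), observe that $\E\tau_i=(1-t/n)E_i\varrho_iE_i$. The operator $\varrho_i-E_i\varrho_iE_i$ has norm at most $\theta$ and trace norm at most $1$. Its pairing with a block of $f$ therefore has modulus at most $r\theta+\beta$. The total loss is at most $\beta+r\theta+t/n\le\beta+2\alpha$.

Finally, $l$ takes one of $L$ values, so all requirements on $n$ hold above a threshold depending only on $k,r,\zeta$.
\end{proof}

\subsubsection{From a learner to a resampler}

We use the learner to find subspaces of bounded dimension that capture almost everything the hypotheses can detect. We then perform tomography in those subspaces.

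Fix $\gamma\in(0,1)$. Put $\beta=\gamma/12$, and take $r$ and the projections $P_{h,u}$ from Definition~\ref{def:lowrank}. Let $P_h$ be the block-diagonal operator with blocks $P_{h,u}$. Let $k$ be the sample size of a $(\gamma/4,1/2)$-PAC rule, and set
\[
c=\gamma^{k+3}/256,\qquad \zeta=c\gamma/4,\qquad T=\lceil1/(c\gamma)\rceil.
\]
Let $n_0$ be given by Lemma~\ref{lem:definetti} for the parameters $k+1$, $2r$, $\zeta$.

\paragraph{Step 1: Compression channels.}
Let $\kappa$ be the maximally mixed state on a fixed subspace of $\K$ of dimension $s_0=\min\{\dim\K,\lceil r/\beta\rceil\}$. Let $Q$ be a block-diagonal projection whose blocks $Q_u$ contain this subspace in their ranges. Define the channel $\Lambda_Q$ that reads the feature $u$, keeps it, and acts on $\K$ by
\[
x\mapsto Q_uxQ_u+\tr(Q_u^\perp x)\,\kappa .
\]
Write a block of a hypothesis as $h_u=b\id+K+Z$, where $K=P_{h,u}(h_u-b\id)$. Then $K^2\le P_{h,u}$, $\lVert K\rVert_1\le r$, and $\lVert Z\rVert\le\beta$. Either $Q_u^\perp=0$ or $|\tr(K\kappa)|\le\beta$. Hence
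\begin{equation}\label{eq:residual}
\big\lVert(h-\Lambda_Q^*h)_u-(K-Q_uKQ_u)\big\rVert\le3\beta.
\end{equation}
Now $K-Q_uKQ_u=KQ_u^\perp+Q_u^\perp KQ_u$. Applying Cauchy--Schwarz to both terms gives, for every block-diagonal state $\tau$,
\begin{equation}\label{eq:cs}
|\tr h(\tau-\Lambda_Q\tau)|\le2\sqrt{\tr(Q^\perp P_hQ^\perp\tau)}+3\beta.
\end{equation}

\paragraph{Step 2: One round.}
A round uses $k$ registers. Give them independent uniform labels and choose a uniform bit $y$. Apply $\Lambda_Q$ to the registers with label $y$, and run the learner to obtain $g\in\Hyp$. Let $(M_g)$ be the resulting POVM on the $k$ registers. Replace $Q$ by the projection $Q'$ onto the span of the ranges of $Q$ and $P_g$. The rank of each block grows by at most $r$. Also $Q'-Q$ is the support projection of the contraction $Q^\perp P_gQ^\perp$, so
\begin{equation}\label{eq:growth}
Q'-Q\ge Q^\perp P_gQ^\perp.
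\end{equation}
Define $W=\sum_gM_g\otimes Q^\perp P_gQ^\perp$, which satisfies $0\le W\le\id$.

Suppose first that the input is $\tau^{\otimes k}$, where $\tau$ is a block-diagonal state and $|\tr h(\tau-\Lambda_Q\tau)|\ge\gamma$ for some $h\in\Hyp$. Given $y$, the learner sees independent samples for which
\[
R(g)=\tfrac12-\tfrac12(-1)^y\tr g(\tau-\Lambda_Q\tau).
\]
For one of the two values of $y$, the optimal risk is at most $1/2-\gamma/2$. So with probability at least $1/4$ the output satisfies $|\tr g(\tau-\Lambda_Q\tau)|\ge\gamma/2$. By \eqref{eq:cs}, this implies $\tr(Q^\perp P_gQ^\perp\tau)\ge\gamma^2/64$. Hence $\tr(W\tau^{\otimes(k+1)})\ge\gamma^2/256$.

Let $f=\pm(h-\Lambda_Q^*h)$, which is a contraction. If $\tau\ge0$ is block diagonal with $\tr\tau\le1$ and $\tr(f\tau)\ge\gamma$, then $\tr\tau\ge\gamma$. Applying the previous paragraph to $\tau/\tr\tau$ gives $\tr(W\tau^{\otimes(k+1)})\ge c$. Thus every block-diagonal $\tau\ge0$ of trace at most $1$ satisfies
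\[
\tr(W\tau^{\otimes(k+1)})\ge c\,(\tr(f\tau)-\gamma).
\]

Now let $\omega$ be any block-diagonal, permutation-invariant state on at least $n_0$ registers, and put $\sigma=\omega_{[1]}$. By \eqref{eq:residual}, part (ii) of Lemma~\ref{lem:definetti} applies to $f$ with trace norm $2r$ and error $3\beta$. The two parts of the lemma give
\[
\tr(W\omega_{[k+1]})\ge c\,(\tr(f\sigma)-3\beta-\zeta-\gamma)-\zeta .
\]
Taking the supremum over $h$ and the sign, we obtain
\begin{equation}\label{eq:progress}
\tr(W\omega_{[k+1]})\ge c\,\big(\hn{\sigma-\Lambda_Q\sigma}-2\gamma\big).
\end{equation}

\paragraph{Step 3: Iterating.}
Take an arbitrary input $\omega$ on $n=Tk+n_0+2m$ registers, with $m$ chosen below. Permute the registers at random and dephase their features. This leaves every $\tr(\bar h_n\omega)$ unchanged and makes the state block diagonal and permutation invariant. Both properties persist for the remaining registers after conditioning on a measurement of the others.

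Start with every $Q_u$ equal to the support projection of $\kappa$, and run rounds on fresh registers. After $t$ rounds, let $Q_t$ be the projection, $\Lambda_t$ its channel, and $\sigma_t$ the conditional state of an unused register. The $\sigma_t$ form a martingale. By \eqref{eq:growth} and \eqref{eq:progress},
\[
\E\tr(Q_{t+1}\sigma_{t+1})-\E\tr(Q_t\sigma_t)
=\E\tr\big((Q_{t+1}-Q_t)\sigma_{t+1}\big)
\ge c\,\big(\E\hn{\sigma_t-\Lambda_t\sigma_t}-2\gamma\big).
\]
The left sides sum to at most $1$ over $t<T$. So if we stop after a uniformly random number $t\in\{0,\dots,T-1\}$ of rounds, then
\begin{equation}\label{eq:compressed}
\E\hn{\sigma_t-\Lambda_t\sigma_t}\le3\gamma.
\end{equation}

\paragraph{Step 4: Tomography in the subspaces.}
Each block of $Q_t$ has rank at most $s_0+Tr$. On its range choose a finite informationally complete POVM $(N_{u,a})_a$ and self-adjoint operators $S_{u,a}$ with $\sum_a\tr(N_{u,a}x)S_{u,a}=x$ for all $x$ supported there. Making one such choice for each dimension ensures that $\lVert S_{u,a}\rVert_1\le C$, where $C$ depends only on $s_0+Tr$. By Lemma~\ref{lem:fat} we can fix $m$ with $2C\Rad_m\le\gamma$.

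Apply $\Lambda_t$ and this measurement to $m$ unused registers. Let $\hat S$ be the mean of the operators $|u\rangle\langle u|\otimes S_{u,a}$ over the outcomes. Output a state $\hat x$ that minimizes $\hn{\hat S-\hat x}$ to within $\gamma$.

The same measurement on $m$ further registers would produce an exchangeable ghost sample. Its conditional mean, given everything observed, is $\Lambda_t$ applied to the conditional state of an unused register. In particular, that mean is a state. Lemma~\ref{lem:ghost} therefore gives
\[
\E\hn{\hat S-\hat x}\le2C\Rad_m+\gamma\le2\gamma.
\]
Also $\E\hat S=\E\Lambda_t\sigma_t$ and $\E\tr(h\sigma_t)=\tr(\bar h_n\omega)$. With \eqref{eq:compressed}, this yields
\[
|\E\tr(h\hat x)-\tr(\bar h_n\omega)|\le5\gamma
\]
for every $h$ and every input $\omega$. The procedure does not depend on $h$ or $\omega$, so it is an $(n,5\gamma)$-resampler. Since $\gamma$ is arbitrary, Lemma~\ref{lem:resampler}(b) completes the proof. \qed

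\subsection{Proof of Theorem~\ref{thm:depth}}

We use about $d^{k+1/2}$ random pure states in dimension $d$. There are few enough of them to be identified in the space of $k+1$ copies. There are also far more of them than there are parameters in a $k$-producible vector, so a measurement of depth $k$ learns little about which one it was given. Below, a pure state $\psi$ is written as a rank-one projection.

\paragraph{Step 1: Random pure states.}

\begin{lemma}\label{lem:random}
For all $k,n\ge1$ there are $d\ge4$ and pure states $\psi_1,\dots,\psi_N$ on $\C^d$ such that:
\begin{enumerate}
\item[(a)] $\sum_i\psi_i^{\otimes(k+1)}\le4(k+1)\id$.
\item[(b)] If $i$ is uniform, a measurement of depth at most $k$ on $\psi_i^{\otimes n}$ that outputs a list of at most $n$ indices includes $i$ with probability at most $1/n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $N=\lfloor d^{k+1/2}\rfloor$ independent Haar-random states and let $d\to\infty$. We show that each property holds with probability tending to $1$. The mean of $\psi^{\otimes j}$ is the normalized projection onto the symmetric subspace, so its norm is at most $j!/d^j$.

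(a) Sums of this kind are studied in \cite{AHH}; a crude bound suffices here. The matrix Chernoff inequality \cite{Tropp} states that independent $D\times D$ matrices $0\le X_i\le\id$ with $\lVert\sum_i\E X_i\rVert\le\mu\le t$ satisfy
\[
\Pr\Big[\Big\lVert\sum_iX_i\Big\rVert\ge t\Big]\le D(e\mu/t)^t.
\]
With $D=d^{k+1}$, $\mu=(k+1)!/\sqrt d$ and $t=4(k+1)$, this is $O(d^{-(k+1)})$.

(b) Put $\eta=1/n$ and $B=4(2n)!/\eta$. For a unit vector $v$, let $g_v(\psi)=d^n\langle v|\psi^{\otimes n}|v\rangle$. Under Haar measure $\E g_v^2\le(2n)!$, so
\[
\E\min(g_v,B)\ge\E g_v-\E g_v^2/B\ge\E g_v-\eta/4.
\]
The map $v\mapsto g_v(\psi)$ is $2d^n$-Lipschitz. Taking a net in each factor, for each partition, gives an $\eta/(16d^n)$-net of the $k$-producible unit vectors. The logarithm of its size is $O_{k,n}(d^k\log d)=o(N)$. By Hoeffding's inequality and a union bound, with probability tending to $1$ the empirical mean of $\min(g_v,B)$ is within $\eta/4$ of its Haar mean at every net point. Passing from the net to all vectors costs another $\eta/4$. Thus, for every $k$-producible unit vector $v$,
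\begin{equation}\label{eq:truncated}
\frac1N\sum_i\min(g_v(\psi_i),B)\ge\E g_v-3\eta/4 .
\end{equation}

In finite dimension, the cone generated by the projections onto $k$-producible vectors is closed. So a POVM of depth at most $k$ can be refined to have elements $d^nw_z|v_z\rangle\langle v_z|$, with $v_z$ a $k$-producible unit vector. Then $\sum_zw_z=1$, and $\sum_zw_zg_{v_z}(\psi)=1$ for every $\psi$. Averaging \eqref{eq:truncated} with weights $w_z$ gives
\[
\frac1N\sum_{i,z}w_z\big(g_{v_z}(\psi_i)-B\big)_+\le3\eta/4.
\]
If outcome $z$ yields the list $L_z$, the success probability is therefore
\[
\frac1N\sum_z\sum_{i\in L_z}w_zg_{v_z}(\psi_i)\le\frac{3\eta}4+\frac{nB}{N},
\]
which is at most $\eta$ for large $d$.
\end{proof}

\paragraph{Step 2: The class.}
For each pair $(k,n)$, take a space $\Hilb_{k,n}$ and states from Lemma~\ref{lem:random}. We say that these states have \emph{type} $k$. On $\Hilb=\bigoplus_{k,n}\Hilb_{k,n}$, let $\Hyp$ consist of $h_0=\frac13\id$ and all $\frac13\id+e_k\psi$ with $k\ge1$ and $\psi$ of type $k$. The class is countable, and it is essentially low-rank with trivial $\U$ and $r=1$.

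If $x_1,\dots,x_D$ are $\gamma$-shattered, then averaging over signs gives
\[
\gamma D\le\E\sup_{h\in\Hyp}\tr\Big((h-h_0)\sum_js_jx_j\Big)\le\E\Big\lVert\sum_js_jx_j\Big\rVert_2\le\sqrt D.
\]
Thus $\fat_\gamma(\Hyp)\le\gamma^{-2}$.

For joint measurability, first measure which summand the register lies in. In a summand of dimension $d$, apply the uniform POVM $d\,\phi\,\mathrm d\phi$ over pure states $\phi$, as in classical shadows \cite{HKP}. Record only which of the finitely many $\psi$ in that summand satisfy $\tr(\phi\psi)\ge1/d$. Under Haar measure, $\Pr[\tr(\phi\psi)\ge t]=(1-t)^{d-1}$. Put $q=(1-1/d)^{d-1}\ge1/e$. The operator $G_\psi$ of the event $\tr(\phi\psi)\ge1/d$ then has $\tr G_\psi=dq$ and $\tr(\psi G_\psi)=q(2-1/d)$. By unitary invariance,
\[
G_\psi=q\big((1-1/d)\id+\psi\big).
\]
To realize $\frac13\id+a\psi$ with $a\le1/3$, output $1$ with probability $\frac13-a(1-1/d)$ when the event fails, and with this probability plus $a/q$ when it holds. Both numbers lie in $[0,1]$, since $d\ge4$ and $\frac13+\frac13(e-\frac34)<1$. In every other summand, output $1$ with probability $1/3$.

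\paragraph{Step 3: The lower bound.}
Fix a rule of depth at most $k$ and $0\le\epsilon<e_k$. Choose $n$ larger than both its sample size and $4(k+1)(1-\epsilon/e_k)^{-(k+1)}$. Consider the distribution concentrated on $(\psi_i,1)$, where $\psi_i$ is one of the states in $\Hilb_{k,n}$. The optimal risk is $2/3-e_k$. A hypothesis has excess risk at most $\epsilon$ only if it equals $\frac13\id+e_k\psi_j$, with $\psi_j$ in the same summand and $\tr(\psi_i\psi_j)\ge1-\epsilon/e_k$.

By Lemma~\ref{lem:random}(a), $\sum_i\tr(\psi_i\psi_j)^{k+1}\le4(k+1)$. Each possible output therefore succeeds for at most $n$ indices $i$. Adding unused registers and compressing to $\Hilb_{k,n}^{\otimes n}$ do not increase depth. By Lemma~\ref{lem:random}(b), the success probability is at most $1/n$ for some $i$. Since $n$ can be arbitrarily large, this proves $\epsilon_k(\Hyp)\ge e_k$ and the last claim of the theorem.

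\paragraph{Step 4: The upper bound.}
Fix $k$ and $\alpha,\delta\in(0,1)$. For $1\le j<k$, consider the operators $\psi^{\otimes(j+1)}/(4(j+1))$, where $\psi$ ranges over all states of type $j$. By Lemma~\ref{lem:random}(a) and orthogonality of the summands, their sum is at most $\id$. Complete them to a POVM on $j+1\le k$ registers.

The learner applies each of these POVMs to $\lceil4k(2/\alpha)^k\log(2/\delta)\rceil$ fresh blocks, ignoring labels. Its candidates are $h_0$ and the hypotheses named by the outcomes. It then tests each candidate on fresh individual samples, estimating all their risks to within $\alpha/8$ with probability at least $1-\delta/2$, and returns the best. This rule has depth at most $k$ and finite sample size.

Fix $h_*$ with excess risk at most $\alpha/4$. If $R(h_0)-R(h_*)\le e_k+\alpha/2$, then the candidate $h_0$ has excess risk at most $e_k+3\alpha/4$. Otherwise $h_*=\frac13\id+e_j\psi$ for some $\psi$ of type $j$, and
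\[
e_k+\alpha/2<R(h_0)-R(h_*)\le e_j\tr(\psi\rho),\qquad \rho=p\rho_1+(1-p)\rho_0.
\]
This forces $j<k$ and $\tr(\psi\rho)>\alpha/2$. Each block for type $j$ then names $h_*$ with probability at least $(\alpha/2)^k/(4k)$, so $h_*$ is a candidate with probability at least $1-\delta/2$. In both cases, the output has excess risk at most $e_k+\alpha$ with probability at least $1-\delta$. Hence $\epsilon_k(\Hyp)\le e_k$. \qed

\end{document}
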